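# Finding the Smooth Structure of Manifolds with High Confidence from Noisy Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The homology of a submanifold can be learned from data whose noise is a fixed fraction of the reach, the same fraction in every dimension. Known results that identify the manifold itself from distances require an accuracy that depends on the dimension. We remove this dependence for simply connected manifolds. Consider two closed Riemannian manifolds of dimension $d\ge5$ with $|\sec|\le1$, injectivity radius at least $1$, and Gromov–Hausdorff distance less than $5\cdot10^{-7}$. We show that they are related by a homotopy equivalence with trivial smooth normal invariant. If they are simply connected, they are therefore homeomorphic, and diffeomorphic when $d$ is even. For any fundamental group they become diffeomorphic after multiplication by $\mathbb R^3$. The same conclusions hold, with high confidence, for every manifold fitted to the noisy pairwise distances of a random sample. The main step shows that a map of vector bundles which preserves inner products to within $1/150$ is stably homotopic to a linear isomorphism, although it may be far from every linear map.

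## 1 Introduction

Niyogi, Smale and Weinberger [23] showed how to learn the homology of a submanifold from random points on or near it. The number of points they need grows exponentially with the dimension of the manifold. The accuracy they need does not depend on the dimension at all: for condition number $1/\tau$, noise below $(3-\sqrt8)\tau$ is harmless. Sharp conditions for their union of balls are given in [3]. The homotopy type can also be found from approximate pairwise distances alone [17], again with constants independent of the dimension [19].

One would like to learn the manifold itself. In high dimensions this asks for much more, since one simply connected homotopy type can contain infinitely many homeomorphism types, and one homeomorphism type can carry many smooth structures. We ask whether distances measured to a *fixed* accuracy can tell these apart.

In each fixed dimension, sufficiently accurate distances do determine the smooth manifold. This goes back to Shikata [26], Cheeger [8] and Gromov [13]. Karcher [16] gave explicit estimates, and Fefferman, Ivanov, Kurylev, Lassas and Narayanan [11, 12] gave reconstruction algorithms. In all of these the tolerance depends on the dimension. There is a reason for this. The arguments approximate an almost isometry of a ball by a linear map, and Matoušková [20] and Kalton [15] showed that this is impossible at fixed accuracy in high dimension. Dimension-free results are known for special models, notably the differentiable sphere theorem [24, 28]. We know of none for general manifolds.

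We prove that a universal accuracy determines the homeomorphism type of a simply connected manifold, and its smooth structure in even dimensions. In odd dimensions we determine the smooth structure up to connected sum with a homotopy sphere that bounds a parallelizable manifold. For other fundamental groups we determine the product with $\mathbb R^3$. We do not know whether these last two ambiguities can be removed.

The proof replaces linear approximation by linearization up to homotopy. Gaussian averaging extends an almost isometry from vectors to matrices. The extension has enough symmetry to control all smash powers of the original map, and these control its class in $G/O$.

Several ingredients have earlier sources. Our transfer is of Dold's kind [10], and its use of positive definite matrices follows Miller's splitting of Stiefel manifolds [21]. The use of power operations to take $QS^0$ apart is due to Segal [25] and Kahn [14]. The averaging over intervals in Section 4.1 is the familiar Følner device.

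## 2 Preliminaries

Manifolds are smooth, closed and connected unless stated otherwise. As in [23], a submanifold of $\mathbb R^k$ has condition number at most $1/\tau$ if its open normal disc bundle of radius $\tau$ is embedded. It then has $-2/\tau^2\le\sec\le1/\tau^2$ and injectivity radius at least $\tau$ [1].

Call a Riemannian manifold *well conditioned* if $|\sec|\le1$ and its injectivity radius is at least $1$. Write $d_{\mathcal M}$ for geodesic distance and $\bar d_{\mathcal M}=\min(d_{\mathcal M},1)$. Throughout,
$$\sigma=10^{-6},\qquad \eta=\frac1{150}.$$
Two Riemannian manifolds are *$\sigma$-close* if there is a relation $R\subset\mathcal M\times\mathcal M'$, projecting onto both factors, such that
$$|\bar d_{\mathcal M}(x,y)-\bar d_{\mathcal M'}(x',y')|\le\sigma\qquad\text{for all }(x,x'),(y,y')\in R .$$
This holds whenever their Gromov–Hausdorff distance is less than $\sigma/2$.

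Let $E,E'$ be Euclidean vector bundles of the same rank $d$ over a finite complex $B$. An *almost isometry* $f:E\to E'$ is a continuous fibre-preserving map such that, in each fibre,
$$f(tx)=tf(x)\ \ (t\ge0),\qquad |f(x)|=|x|,\qquad |\langle f(x),f(y)\rangle-\langle x,y\rangle|\le\eta|x||y|. \tag{1}$$
We write $S^E$ for the fibrewise one-point compactification. We call $f$ *stably linear* if, for some $a$, the map $f\oplus1:S^{E\oplus\mathbb R^a}\to S^{E'\oplus\mathbb R^a}$ is fibrewise homotopic to a vector bundle isomorphism.

Let $QS^0=\operatorname{colim}\Omega^NS^N$. Let $Q_j$ be its component of degree $j$, and let $G=Q_1\sqcup Q_{-1}$. A fibre homotopy equivalence $f:S^E\to S^{E'}$ has a class $[f]\in[B,G/O]$, which vanishes exactly when $f$ is stably linear. Since $G/O$ is an infinite loop space [6], stable maps act on the groups $[\,\cdot\,,G/O]$. We write $\{Y,Y'\}$ for the group of stable maps.

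Finally, embed $\mathcal M$ and $\mathcal M'$ in $\mathbb R^N$ for large $N$, with normal bundles $\nu,\nu'$ and Thom collapses $c:S^N\to\mathrm{Th}(\nu)$ and $c':S^N\to\mathrm{Th}(\nu')$. A homotopy equivalence $h:\mathcal M\to\mathcal M'$ has *trivial normal invariant* if there is a bundle isomorphism $b:\nu\to h^*\nu'$ with $\mathrm{Th}(b)\circ c\simeq c'$. By transversality, this says that $h$ is normally bordant to the identity of $\mathcal M'$.

## 3 An Outline of the Main Results

The central statement concerns only vector bundles. Neither the rank nor the dimension of the base is restricted.

**Proposition 3.1** *Every almost isometry is stably linear.*

This is proved in Section 4. In Section 5 we connect it to geometry.

**Proposition 3.2** *Let $\mathcal M,\mathcal M'$ be well conditioned and $\sigma$-close. There are a homotopy equivalence $h:\mathcal M\to\mathcal M'$ and an almost isometry $f:T\mathcal M\to h^*T\mathcal M'$ such that, if $f$ is stably linear, then $h$ has trivial normal invariant.*

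With surgery theory (Section 6), these two propositions give the main theorem.

**Theorem 3.1** *Let $\mathcal M,\mathcal M'$ be well conditioned and $\sigma$-close, with $d=\dim\mathcal M\ge5$. Then there is a homotopy equivalence $h:\mathcal M\to\mathcal M'$ with trivial normal invariant. Moreover:*

1. *$h$ preserves the stable tangent bundle, and $\mathcal M\times\mathbb R^3$ is diffeomorphic to $\mathcal M'\times\mathbb R^3$.*
2. *If $\mathcal M$ is simply connected and $d$ is even, then $\mathcal M$ and $\mathcal M'$ are diffeomorphic.*
3. *If $\mathcal M$ is simply connected and $d$ is odd, then $\mathcal M'$ is diffeomorphic to $\mathcal M\#\Sigma$, where $\Sigma$ is a homotopy sphere bounding a parallelizable manifold. In particular $\mathcal M$ and $\mathcal M'$ are homeomorphic.*

A dimension-free form of Shikata's theorem follows, with no curvature hypothesis.

**Corollary 3.1** *Conclusions 1–3 hold for any two Riemannian manifolds of dimension at least $5$ that are $(1+\sigma)$-bi-Lipschitz homeomorphic.*

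Indeed, after both metrics are multiplied by the same large constant, the manifolds are well conditioned, and the graph of the homeomorphism shows that they are $\sigma$-close.

We now turn to random data. Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and put
$$\beta(r)=\frac{vol(\mathcal M)}{\omega_d\,(r/8)^d}.$$
Say that a submanifold of any Euclidean space *fits* a matrix $(D_{ij})$ to accuracy $r$ if it contains an $r$-dense family of points $y_1,\dots,y_n$ with $\big|\,\|y_i-y_j\|-D_{ij}\big|\le r$ for all $i,j$. In Section 7 we prove

**Theorem 3.2** *Let $\mathcal M\subset\mathbb R^k$ have dimension $d\ge5$ and condition number at most $1/\tau$. Let $r=10^{-14}\tau$. Draw $x_1,\dots,x_n$ independently and uniformly from $\mathcal M$, where*
$$n>\beta(r)\Big(\log\beta(r)+\log\frac1\delta\Big).$$
*With probability greater than $1-\delta$, the following holds for every matrix with $\big|D_{ij}-\|x_i-x_j\|\big|\le r$. The manifold $\mathcal M$ fits $D$ to accuracy $r$, and every submanifold $\mathcal M'$ of condition number at most $1/\tau$ that does so satisfies conclusions 1–3 of Theorem 3.1.*

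The sample size has the same form as the bound for homology in [23], and the noise level $r/\tau$ is an absolute constant.

### 3.1 Why Linear Approximation Fails

The following example, of the kind found in [15, 20], shows what Proposition 3.1 has to overcome. On $\mathbb C^N$ put
$$f(z)_j=z_j|z_j|^{it},\qquad t=\frac{2\pi}{\log N}.$$
This map preserves norms and is $(1+t)$-bi-Lipschitz. It therefore satisfies (1) for large $N$.

It fixes the unit vectors in the coordinate lines, and it negates the unit vectors whose coordinates all have equal modulus. For a real linear map $A$, the averages of $\langle Az,f(z)\rangle$ over these two sets are $\operatorname{tr}A/2N$ and $-\operatorname{tr}A/2N$. So no linear map even makes an acute angle with $f$ at every unit vector.

## 4 The Linearization Argument

Here we prove Proposition 3.1. Fix an almost isometry $f:E\to E'$ over $B$.

**Lemma 4.1** *The map $f:S^E\to S^{E'}$ has a fibre homotopy inverse $\bar f$.*

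PROOF: Work on the unit sphere of one fibre. Since $f(x)\ne f(-x)$, normalizing $f(x)-tf(-x)$ gives a homotopy from $f$ to an odd map. By Borsuk's theorem $f$ has odd degree, so it is onto.

For each unit vector $y$ choose $x_y\in f^{-1}(y)$. If $\langle f(x),y\rangle>1/2$, then $\langle x,x_y\rangle>0$. Averaging the $x_y$ with a partition of unity gives a continuous map $k$ with $\langle k(f(x)),x\rangle>0$ for all $x$. Then $k/|k|$ is a left homotopy inverse, so $f$ has degree $\pm1$. A map of sphere bundles over a finite complex that is an equivalence on each fibre is a fibre homotopy equivalence. □

Let $V$ be a Euclidean space and $\gamma$ a standard Gaussian vector in $V$. For $X\in\mathrm{Hom}(V,E_b)$ define
$$F(X)=F_V(X)=\mathbb E\big[f(X\gamma)\,\gamma^T\big]\in\mathrm{Hom}(V,E'_b).$$
This map is continuous, positively homogeneous, and commutes with isometries of $V$. If $Xv=0$, then $\langle\gamma,v\rangle$ is independent of $X\gamma$, so
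$$\ker X\subset\ker F(X). \tag{2}$$
If $C=XX^T$ is invertible, then $\mathbb E[\gamma\mid X\gamma=y]=X^TC^{-1}y$. Hence
$$F(X)=a(XX^T)\,X,\qquad\text{where } a(C)=\mathbb E_{y\sim N(0,C)}\big[f(y)y^T\big]\,C^{-1}. \tag{3}$$
The linear map $a(C):E_b\to E_b'$ depends continuously on the positive definite operator $C$. It need not be invertible. All matrix norms below are Hilbert–Schmidt norms.

**Lemma 4.2** *Put $\epsilon=\sqrt{5\eta}$. Then*
$$|F(X)|^2\ge(1-7\eta)|X|^2. \tag{4}$$
*If $V=V_1\oplus V_2$ and $X=(X_1,X_2)$, then*
$$\big|F(X)-\big(F(X_1),F(X_2)\big)\big|\le\epsilon|X|. \tag{5}$$

PROOF: Assume $|X|=1$. Let $w_j$ be the squared $L^2$ norm of the Hermite component of degree $j$ of $\gamma\mapsto f(X\gamma)$. Then $\sum w_j=1$ and $w_1=|F(X)|^2$. Apply (1) to $X\gamma$ and $X\gamma'$, where $\gamma,\gamma'$ have correlation $t$, and take expectations. This gives
$$\Big|\sum_j t^jw_j-t\Big|\le\eta .$$
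At $t=0$ we get $w_0\le\eta$. At $t=1/2$ we get
$$\tfrac12-\eta\le w_0+\tfrac12w_1+\tfrac14(1-w_0-w_1).$$
Therefore $w_1\ge1-4\eta-3w_0\ge1-7\eta$.

Expanding the square and using (1) gives
$$|f(x+y)-f(x)-f(y)|^2\le2\eta\big(|x+y|(|x|+|y|)+|x||y|\big)\le5\eta(|x|^2+|y|^2).$$
Put $x=X_1\gamma_1$ and $y=X_2\gamma_2$. The difference in (5) is the Hermite component of degree one of $f(x+y)-f(x)-f(y)$, so (5) follows from Bessel's inequality. □

### 4.1 Separating the Columns

Identify $\mathrm{Hom}(\mathbb R^n,E)$ with $E^{\oplus n}$. We compare $F_{\mathbb R^n}$ with the map $f^{\oplus n}$ that applies $f$ to each column. Call a fibrewise homotopy *admissible* if each of its maps is positively homogeneous and vanishes only at $0$. Such a homotopy extends to the one-point compactifications.

**Proposition 4.1** *Let $\Gamma$ be a Sylow subgroup of the symmetric group $\Sigma_n$. There is a $\Gamma$-equivariant admissible homotopy from $F_{\mathbb R^n}$ to $f^{\oplus n}$.*

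PROOF: For $n=1$ we have $F(x)=\frac12(f(x)-f(-x))$. This makes an acute angle with $f(x)$, so the straight line homotopy works. By (4) and (5), the straight line from $F(X_1,X_2)$ to $(F(X_1),F(X_2))$ is also admissible, and it is $O(V_1)\times O(V_2)$-equivariant.

A Sylow $p$-subgroup of $\Sigma_n$ is a product of iterated wreath products of $\mathbb Z/p$. We separate the factors of the product by straight lines. Within each factor we apply Lemma 4.3 below, and continue by induction, using the same homotopy in each of the $p$ blocks. □

Errors do not accumulate in this induction, because every stage starts again from the map $F$ on smaller blocks.

**Lemma 4.3** *Let $V=V_0^{\oplus p}$ and write $X=(X_s)_{s\in\mathbb Z/p}$. There is an admissible homotopy from $F(X)$ to $(F(X_s))_s$ that is equivariant under $O(V_0)\wr\mathbb Z/p$.*

PROOF: For $I\subset\mathbb Z/p$, a subscript $I$ means that the blocks outside $I$ are set to zero. By (5),
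$$|F(X_I)-F(X_J)_I|\le\epsilon|X_J|\qquad\text{when } I\subset J. \tag{6}$$
For $1\le l\le p$ let $I(j,l)=\{j,\dots,j+l-1\}$, and put
$$G_l(X)=\frac1l\sum_{j\in\mathbb Z/p}F(X_{I(j,l)}).$$
These maps are equivariant and positively homogeneous, with $G_1(X)=(F(X_s))_s$ and $G_p(X)=F(X)$. It suffices to show that, for $X\ne0$ and $1\le m<p$, no convex combination $H$ of $G_m(X)$ and $G_{m+1}(X)$ vanishes.

Choose $I=I(j,m)$ with $|X_I|$ as large as possible, and let
$$J=I(j-m,m)\cup I\cup I(j+m,m).$$
Then $X_I\neq0$ and $|X_J|\le\sqrt3\,|X_I|$. Let $l$ be $m$ or $m+1$. The interval $I(i,l)$ meets $I$ for at most $2l$ values of $i$, and then it lies in $J$. Each point of $I$ belongs to $I(i,l)$ for exactly $l$ values of $i$. Therefore
$$G_l(X)_I-F(X_J)_I=\frac1l\sum_i\big(F(X_{I(i,l)})-F(X_J)\big)_{I(i,l)\cap I},$$
and by (6) this has norm at most $2\epsilon|X_J|$. One more use of (6) gives
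$$|H_I-F(X_I)|\le3\epsilon|X_J|\le\sqrt{135/150}\;|X_I| .$$
By (4), $|F(X_I)|\ge\sqrt{143/150}\,|X_I|$. So $H\ne0$. □

### 4.2 A Stable Section

Let $\pi:P\to B$ be the bundle whose fibre $P_b$ consists of the linear isomorphisms $E_b\to E'_b$. We construct a stable section of $\pi$ from the solutions of the equation $F(X)^TF(X)=1$.

We use the following standard collapse. Let $\xi,\xi'$ be vector bundles over $B$. Let $\phi:U\to\xi'$ be a fibre-preserving map on an open set $U\subset\xi$, with compact zero set. Choose a relatively compact open neighborhood $U_0\subset U$ of that set, and $s>0$ with $|\phi|\ge s$ on $\partial U_0$. Define $\hat\phi:S^\xi\to S^{\xi'}$ to be $\phi/(s-|\phi|)$ at the points of $U_0$ where $|\phi|<s$, and $\infty$ elsewhere. The fibrewise homotopy class of $\hat\phi$ depends only on $\phi$ near its zeros. It is unchanged by homotopies whose total zero set is compact. The same holds equivariantly.

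Let $W$ be the bundle of symmetric endomorphisms of $E$, and let $W^+$ be the open subset of positive definite ones. Taking $V=E_b$, define
$$q:W^+\to W,\qquad q(X)=F(X)^TF(X)-1 .$$
This extends continuously to the closure of $W^+$. It has no zeros on the boundary by (2), and its zeros are bounded by (4). So its zero set is compact. Near that set $F(X)$ is invertible, and therefore
$$\alpha(X)=a(X^2)=F(X)X^{-1}$$
belongs to $P$.

We obtain a fibrewise map $S^{W_b}\to S^{W_b}\wedge(P_b)_+$ given by $X\mapsto\hat q(X)\wedge\alpha(X)$. Adding a complementary bundle to $W$ and collapsing the sections at infinity turns it into a stable map
$$u\in\{B_+,P_+\}.$$
The next statement says that $F_V$ is, up to homotopy, the sum of the linear maps $\alpha(X)$ over the zeros of $q$.

**Proposition 4.2** *For every $V$, the two fibrewise maps $S^W\wedge S^{\mathrm{Hom}(V,E)}\to S^W\wedge S^{\mathrm{Hom}(V,E')}$ given by*
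$$X\wedge Z\mapsto\hat q(X)\wedge\alpha(X)Z\qquad\text{and}\qquad X\wedge Z\mapsto X\wedge F_V(Z)$$
*are $O(V)$-equivariantly homotopic. In particular, taking $V=0$, the composite $\pi\circ u$ is the identity.*

PROOF: By (3), the first map is homotopic to the collapse of
$$(X,Z)\mapsto(Xa^TaX-1,\ aZ),\qquad a=a(X^2),$$
defined on $W^+\times_B\mathrm{Hom}(V,E)$. We deform this map in three equivariant steps, and check each time that the zeros stay in a compact set.

*Step 1.* Use $a=a(X^2+tZZ^T)$ for $0\le t\le1$. At a zero, $aX$ is an isometry, so $a$ is invertible and $Z=0$. Thus the zero set does not move. By (3), the map at $t=1$ is $(Y_1^TY_1-1,\,Y_2)$, where
$$(Y_1,Y_2)=F_{E\oplus V}(X,Z).$$

For the next two steps, note that
$$Y_2=0\quad\Longrightarrow\quad|Z|\le|X|\ \text{ and }\ |Y_1|^2\ge(1-7\eta)|X|^2. \tag{7}$$
The second inequality follows from (4). For the first, (4) and (5) give $(1-7\eta)|Z|^2\le|F(Z)|^2\le5\eta(|X|^2+|Z|^2)$.

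*Step 2.* Use $\big((1-t)Y_1^TY_1+tX^2-1,\ Y_2\big)$. This extends continuously to positive semidefinite $X$. If $Xv=0$ with $v\ne0$, then $Y_1v=0$ by (2), so the first component sends $v$ to $-v$. Hence there are no zeros on the boundary. At a zero, taking traces and using (7) gives $d\ge(1-7\eta)|X|^2$ and $|Z|\le|X|$. So the zero set is compact. We arrive at $(X^2-1,\,Y_2)$.

*Step 3.* Replace $Y_2$ by the second block of $F_{E\oplus V}(tX,Z)$, and let $t$ decrease from $1$ to $0$. At a zero, $X=1$, and $|Z|\le\sqrt d$ by (7). We arrive at $(X^2-1,\,F_V(Z))$.

Finally, $(1-t)X^2+tX-1$ vanishes on $W^+$ only at $X=1$. So the collapse of $X^2-1$ is homotopic to the identity of $S^W$. □

### 4.3 Power Operations

Let $\Gamma$ be a finite group acting trivially on a space $Y$ of the homotopy type of a finite complex. The equivariant stable cohomotopy ring $\pi^0_\Gamma(Y)$ consists of the stable classes of fibrewise based $\Gamma$-maps $S^\xi\to S^\xi$, where $\xi$ is a $\Gamma$-vector bundle over $Y$. For the trivial group this is $\pi^0(Y)=[Y,QS^0]$.

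Stable maps act on these groups. Their action commutes with pullback along group homomorphisms, with transfers between groups, with passage to fixed points, and with multiplication by constant classes.

Taking the $n$-fold smash power of a map defines the power operation
$$N_n:\pi^0(Y)\to\pi^0_{\Sigma_n}(Y),\qquad N_0=1.$$
It does not commute with stable maps in general. Expanding the smash power of a wedge gives the binomial formula
$$N_n(x+y)=\sum_{i=0}^n\operatorname{tr}_{\Sigma_i\times\Sigma_{n-i}}^{\Sigma_n}\big(N_i(x)\,N_{n-i}(y)\big). \tag{8}$$

We need two classical results.

**(A) The Segal–tom Dieck splitting** ([9]; [18, Chapter V]). Write $WH$ for the normalizer of $H\le\Gamma$ modulo $H$. There is a decomposition over conjugacy classes of subgroups,
$$\pi^0_\Gamma(Y)\cong\bigoplus_{(H)}\{Y_+,BWH_+\},$$
which is natural for stable maps. Call the summand with $H=1$ *free*. The decomposition has the following properties.

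- The fixed point map $\pi^0_\Gamma(Y)\to\pi^0_{WH}(Y)$ is injective on the summand of $H$. It vanishes on the summand of $K$ unless $H$ is conjugate to a subgroup of $K$. Consequently, a class whose fixed point classes vanish for all $H\ne1$ lies in the free summand.
- On the free summand, restriction to a subgroup $\Gamma'$ is composition with the transfer $B\Gamma_+\to B\Gamma'_+$.
- A finite covering of $Y$ with a fibrewise $\Gamma$-action defines a class, by the Pontryagin–Thom construction. If $D$ is the union of its free orbits, the free component of this class is the transfer $Y_+\to(D/\Gamma)_+$ followed by the classifying map to $B\Gamma_+$.

**(B) The theorems of Barratt–Priddy–Quillen and Nakaoka** [5, 22]. The universal $j$-sheeted covering defines a map $\iota_j:B\Sigma_j\to Q_j$. It is an isomorphism on integral homology in a range of degrees that tends to infinity with $j$.

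**Proposition 4.3** *Let $u\in\{B_+,P_+\}$ and $g:P\to G\subset QS^0$. Suppose that, for every $n\ge0$ and every prime $p$, the class $u^*N_n(g)$ restricts to $1$ on a Sylow $p$-subgroup of $\Sigma_n$. Then $g\circ u\in\{B_+,QS^0_+\}$ is the class of the constant map with value $1$.*

PROOF: We first show by induction on $n$ that
$$u^*N_n(g)=1\quad\text{in }\pi^0_{\Sigma_n}(B). \tag{9}$$
Put $z=u^*N_n(g)-1$. A nontrivial subgroup $H\le\Sigma_n$ has $j<n$ orbits on $\{1,\dots,n\}$. The $H$-fixed part of an $n$-fold smash power is the smash power indexed by these orbits. So the fixed point class of $z$ is the pullback of $u^*N_j(g)-1$ along $WH\to\Sigma_j$, and this vanishes by induction. By (A), $z$ lies in $\{B_+,B\Sigma_{n+}\}$.

Let $\Gamma$ be a Sylow $p$-subgroup. The transfer $B\Sigma_{n+}\to B\Gamma_+$, followed by the projection back, acts on homology as multiplication by the index. It is therefore a $p$-local equivalence. By hypothesis it kills $z$. So $z$ vanishes after localization at every prime, which proves (9).

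By (8) and (9), for every positive integer $m$ and every $n$,
$$u^*N_n(g+m)=N_n(1+m). \tag{10}$$
The free component of $N_n$ is represented by a stable map $\theta_n:QS^0_+\to B\Sigma_{n+}$. Put
$$\theta=(\theta_0,\dots,\theta_{m+1}),\qquad \iota=\iota_0\sqcup\dots\sqcup\iota_{m+1}.$$
We claim that $\theta\circ\iota$ is a stable self-equivalence of $\bigvee_{j\le m+1}B\Sigma_{j+}$.

The operation $N_n$ sends the class of a $j$-sheeted covering to the class of its $n$-fold fibre power. The free orbits there consist of the $n$-tuples of distinct points. For $n>j$ there are none. For $n=j$ they form the principal bundle of the covering. By (A), on every finite subcomplex, $\theta_n\circ\iota_j$ is zero for $n>j$ and is the inclusion for $n=j$. So $\theta\circ\iota$ is triangular on homology, with identities on the diagonal. This proves the claim.

Now consider
$$\phi=(g+m)\circ u-(1+m)\ \in\ \{B_+,(Q_{m-1}\sqcup Q_{m+1})_+\},$$
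where $1+m$ denotes the constant map on $B$, and the difference is taken in the group of stable maps. By (10), $\theta\circ\phi=0$. If $m$ is large compared with $\dim B$, then (B) lets us write $\phi=\iota\circ\phi'$. The claim gives $\phi'=0$, so $\phi=0$. Translation by $m$ is a self-equivalence of $QS^0$, and the proposition follows. □

### 4.4 Conclusion of the Argument

PROOF OF PROPOSITION 3.1: For $A\in P_b$ put $g_A=\bar f\circ A:S^{E_b}\to S^{E_b}$. This family defines a map $g:P\to G$. The class $N_n(g)$ is represented by $Z\mapsto\bar f^{\wedge n}(AZ)$ on $S^{\mathrm{Hom}(\mathbb R^n,E)}$. By the construction of $u$, the class $u^*N_n(g)$ is represented by
$$X\wedge Z\mapsto\hat q(X)\wedge\bar f^{\wedge n}\big(\alpha(X)Z\big).$$
By Proposition 4.2, this is the class of $\bar f^{\wedge n}\circ F_{\mathbb R^n}$. By Proposition 4.1, its restriction to a Sylow subgroup is the class of $(\bar f\circ f)^{\wedge n}$, which is $1$. So Proposition 4.3 applies.

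Over $P$ the bundles $E$ and $E'$ are identified by $A$. Hence $\pi^*[f]$ is the image under $G\to G/O$ of $A^{-1}\circ f$, which is the inverse of $g$. Let $y:QS^0\to G/O$ be inversion followed by projection on $G$, and constant on the other components. Then $\pi^*[f]=y\circ g$ and $y(1)=0$. Since $\pi\circ u$ is the identity,
$$[f]=u^*\pi^*[f]=(g\circ u)^*y=y(1)=0 .$$
□

## 5 Curvature and the Comparison Map

Here we prove Proposition 3.2. Curvature enters only through centers of mass and Rauch comparison, and neither has constants that depend on the dimension.

**Lemma 5.1** *There is a homotopy equivalence $h:\mathcal M\to\mathcal M'$ such that, for all $x,y$,*
$$|\bar d_{\mathcal M'}(hx,hy)-\bar d_{\mathcal M}(x,y)|\le5\sigma. \tag{11}$$

PROOF: Choose finitely many pairs $(p_i,p_i')\in R$ such that the open $\sigma$-balls about the $p_i$ cover $\mathcal M$. Let $(\phi_i)$ be a subordinate partition of unity. If $(x,x')\in R$ and $\phi_i(x)>0$, then $p_i'$ is within $2\sigma$ of $x'$.

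Let $h(x)$ be the Riemannian center of mass of the $p'_i$ with weights $\phi_i(x)$. In a well conditioned manifold, a measure supported in a closed ball of radius $2\sigma$ has a unique center of mass. It lies in that ball and varies continuously with the weights [16]. So $h$ is continuous, and $d_{\mathcal M'}(hx,x')\le2\sigma$ for all $(x,x')\in R$. This gives (11).

Define $h':\mathcal M'\to\mathcal M$ in the same way. Both $h'h$ and $hh'$ move points by at most $9\sigma$, so they are homotopic to the identity along shortest geodesics. □

In particular the two manifolds have the same dimension. Put $\rho=1/100$. For $d_{\mathcal M}(x,y)<1$ write $\ell_x(y)=-\exp_x^{-1}(y)$, and define $\ell'$ on $\mathcal M'$ in the same way. For $v\in T_x\mathcal M$ with $|v|\le\rho$, let
$$\psi_x(v)=\ell'_{hx}\big(h(\exp_x(-v))\big).$$
On unit vectors define $f_x(v)=\psi_x(\rho v)/|\psi_x(\rho v)|$, and extend $f_x$ homogeneously. By (11),
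$$|\psi_x(v)-f_x(v)|\le5\sigma\qquad\text{when }|v|=\rho. \tag{12}$$

**Lemma 5.2** *The map $f:T\mathcal M\to h^*T\mathcal M'$ is an almost isometry.*

PROOF: A shortest geodesic between two points of $B_{2\rho}(x)$ stays in $B_{4\rho}(x)$. By Rauch comparison, $\exp_x$ therefore changes distances in the ball of radius $2\rho$ by a factor between $1-3\rho^2$ and $1+3\rho^2$. Apply this in both manifolds, together with (11). For unit vectors $v,w$ we obtain
$$\big|\,|\psi_x(\rho v)-\psi_x(\rho w)|-\rho|v-w|\,\big|\le13\rho^3+5\sigma .$$
By (12),
$$\big|\,|f_x(v)-f_x(w)|-|v-w|\,\big|\le13\rho^2+15\sigma/\rho=0.0028 .$$
Since $\langle v,w\rangle=1-|v-w|^2/2$, inner products change by at most $0.0056<\eta$. □

To relate $f$ to the normal invariant, define $\kappa_x:\mathcal M\to S^{T_x\mathcal M}$ by
$$\kappa_x(y)=\frac{\ell_x(y)}{\rho-|\ell_x(y)|}\quad\text{if }d_{\mathcal M}(x,y)<\rho,\qquad \kappa_x(y)=\infty\quad\text{otherwise}.$$
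Define $\kappa'$ on $\mathcal M'$ likewise, with $\rho/2$ in place of $\rho$.

**Lemma 5.3** *There is a homotopy $\kappa'_{hx}(hy)\simeq f_x(\kappa_x(y))$ in $S^{T_{hx}\mathcal M'}$, continuous in $(x,y)$.*

PROOF: By (11), both sides equal $\infty$ when $d_{\mathcal M}(x,y)\ge\rho$. On the remaining disc use the coordinate $v=\ell_x(y)$, and deform $\psi_x(v)$ to $f_x(v)$ along a straight line. By (12), the boundary $|v|=\rho$ stays outside the disc of radius $\rho/2$. Then increase the radius of the collapse from $\rho/2$ to $\rho$. □

PROOF OF PROPOSITION 3.2: Suppose that $f$ is stably homotopic to a bundle isomorphism $L$. For large $N$, choose $b:\nu\to h^*\nu'$ so that $L\oplus b$ is stably homotopic to the identity of the trivial bundle. Then the family
$$f_x\wedge b_x:\ S^N=S^{T_x\mathcal M\oplus\nu_x}\longrightarrow S^{T_{hx}\mathcal M'\oplus\nu'_{hx}}=S^N$$
is homotopic to the identity, continuously in $x$.

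For $y\in\mathcal M$ define $e_y:\mathrm{Th}(\nu)\to S^N$ by $e_y(x,v)=\kappa_x(y)\wedge v$. Up to homotopy, this is $x+v-y$ with the complement of a small ball collapsed. Atiyah duality [2] states that
$$\Delta:\pi_N(\mathrm{Th}(\nu))\to\pi^0(\mathcal M),\qquad\Delta(\lambda)=(y\mapsto e_y\circ\lambda),$$
is an isomorphism with $\Delta(c)=1$. Define $e'$ and $\Delta'$ for $\mathcal M'$ in the same way. Lemma 5.3 gives homotopies, continuous in all variables,
$$e'_{hy}\big(\mathrm{Th}(b)(x,v)\big)=\kappa'_{hx}(hy)\wedge b_xv\ \simeq\ (f_x\wedge b_x)\big(\kappa_x(y)\wedge v\big)\ \simeq\ e_y(x,v).$$
Therefore
$$h^*\Delta'(\mathrm{Th}(b)\circ c)=\Delta(c)=1=h^*\Delta'(c').$$
Both $h^*$ and $\Delta'$ are bijections, so $\mathrm{Th}(b)\circ c\simeq c'$. □

## 6 From the Normal Invariant to the Manifold

PROOF OF THEOREM 3.1: By Propositions 3.1 and 3.2, $h$ has trivial normal invariant. In particular it preserves the stable tangent bundle.

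Suppose first that $\mathcal M$ is simply connected. The Browder–Novikov uniqueness theorem [7, Chapter II] applies to normally bordant homotopy equivalences. For even $d$, it says that $\mathcal M$ and $\mathcal M'$ are h-cobordant. For odd $d$, it says that $\mathcal M\#\Sigma$ and $\mathcal M'$ are h-cobordant, for some homotopy sphere $\Sigma$ bounding a parallelizable manifold. By Smale's theorems [27], these h-cobordisms are products and $\Sigma$ is homeomorphic to $S^d$. This proves statements 2 and 3.

For an arbitrary fundamental group, attach an h-cobordism $C$ to the boundary of $\mathcal M\times D^3$, and call the result $K$. Retracting $C$ to $\mathcal M\times S^2$ and applying $h\times1$ gives a homotopy equivalence of pairs
$$(K,\partial K)\to(\mathcal M'\times D^3,\mathcal M'\times S^2)$$
with trivial normal invariant. Choose the torsion of $C$ to cancel that of $h$. The map is then simple on $K$, and by duality it is simple as a map of pairs.

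The inclusion $\mathcal M'\times S^2\subset\mathcal M'\times D^3$ is an isomorphism on fundamental groups, and the dimension is at least $6$. In this situation Wall's $\pi$–$\pi$ theorem [29, Theorem 3.3 and Chapter 10] shows that a simple equivalence of pairs with trivial normal invariant is homotopic to a diffeomorphism. So $K\cong\mathcal M'\times D^3$.

An h-cobordism of dimension at least $6$ is invertible, so removing one end leaves a half-open product. Hence the interior of $K$ is diffeomorphic to $\mathcal M\times\mathbb R^3$. This proves statement 1. □

## 7 Probability Bounds and Noisy Data

The probabilistic step is the covering argument of [23, Section 5].

**Proposition 7.1** *Let $\mathcal M$ be well conditioned, let $r\le1$, and let $n>\beta(r)(\log\beta(r)+\log\frac1\delta)$. With probability greater than $1-\delta$, a set of $n$ independent uniform points is $r$-dense for the geodesic distance.*

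PROOF: By Günther's volume comparison, a ball of radius $s\le1$ has volume at least $\omega_d\sin^ds\ge\omega_d(s/2)^d$. So a maximal $r/2$-separated set has at most $\beta=\beta(r)$ points. The balls of radius $r/2$ about these points cover $\mathcal M$, and each has probability at least $1/\beta$. The sample misses one of them with probability at most $\beta e^{-n/\beta}<\delta$. If it meets them all, it is $r$-dense. □

PROOF OF THEOREM 3.2: The statement is invariant under scaling, so take $\tau=10^7$ and $r=10^{-7}$. Then $\mathcal M$ and $\mathcal M'$ are well conditioned. By Proposition 7.1, the sample is $r$-dense with probability greater than $1-\delta$. On that event $\mathcal M$ fits $D$.

Suppose that $\mathcal M'$ fits $D$, with points $y_i$. Relate $x\in\mathcal M$ to $x'\in\mathcal M'$ when $\|x-x_i\|\le r$ and $\|x'-y_i\|\le r$ for some $i$. This relation projects onto both manifolds, and it changes Euclidean distances by at most $6r$.

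By [23, Proposition 6.3], two points of either manifold at Euclidean distance $s\le1$ have geodesic distance between $s$ and
$$\tau-\tau\sqrt{1-2s/\tau}\le s+1/\tau .$$
So Euclidean and geodesic distances, both truncated at $1$, differ by at most $1/\tau$. The relation therefore changes $\bar d$ by at most $6r+2/\tau<\sigma$, and Theorem 3.1 applies. □

**Remark 1** The errors in $D$ may depend on the sample in any way. They can, for example, come from moving each point off the manifold by up to $r/4$ and then misreading each distance by up to $r/2$. The same proof applies to abstract well conditioned manifolds with observed geodesic distances, where $r=10^{-7}$ suffices. For lower bounds on the sample size needed for homology alone, see [4].

**Remark 2** We assumed $d\ge5$ in order to use surgery. In the finitely many lower dimensions, the constants of the classical theorems are already absolute. We have not tried to optimize our constants. Theorem 3.2 says what the data determine, and it does not provide an efficient algorithm for finding a manifold that fits them.

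**Remark 3** It remains open whether well conditioned manifolds that are close to a universal accuracy are always diffeomorphic. Two obstructions are left: the Whitehead torsion of $h$, and the surgery obstruction of the normal bordism. Both vanish for simply connected manifolds of even dimension. Among homotopy spheres, Theorem 3.1 shows that two can be confused at accuracy $\sigma$ only if, suitably oriented, they differ by the boundary of a parallelizable manifold.

## References

[1] S. Alexander and R. Bishop. Gauss equation and injectivity radii for subspaces in spaces of curvature bounded above. Geom. Dedicata 117. 2006.

[2] M. F. Atiyah. Thom complexes. Proc. London Math. Soc. 11. 1961.

[3] D. Attali, H. Dal Poz Kouřimská, C. Fillmore, I. Ghosh, A. Lieutier, E. Stephenson, M. Wintraecken. Tight bounds for the learning of homotopy à la Niyogi, Smale, and Weinberger for subsets of Euclidean spaces and of Riemannian manifolds. arXiv:2206.10485.

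[4] S. Balakrishnan, A. Rinaldo, A. Singh, L. Wasserman. Tight lower bounds for homology inference. arXiv:1307.7666.

[5] M. Barratt and S. Priddy. On the homology of non-connected monoids and their associated groups. Comment. Math. Helv. 47. 1972.

[6] J. M. Boardman and R. M. Vogt. Homotopy Invariant Algebraic Structures on Topological Spaces. Lecture Notes in Math. 347. Springer. 1973.

[7] W. Browder. Surgery on Simply-Connected Manifolds. Springer. 1972.

[8] J. Cheeger. Finiteness theorems for Riemannian manifolds. Amer. J. Math. 92. 1970.

[9] T. tom Dieck. Orbittypen und äquivariante Homologie II. Arch. Math. 26. 1975.

[10] A. Dold. The fixed point transfer of fibre-preserving maps. Math. Z. 148. 1976.

[11] C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas, H. Narayanan. Reconstruction and interpolation of manifolds I: The geometric Whitney problem. Found. Comput. Math. 20. 2020.

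[12] C. Fefferman, S. Ivanov, M. Lassas, H. Narayanan. Reconstruction of a Riemannian manifold from noisy intrinsic distances. SIAM J. Math. Data Sci. 2. 2020.

[13] M. Gromov. Metric Structures for Riemannian and Non-Riemannian Spaces. Birkhäuser. 1999.

[14] D. S. Kahn. On the stable decomposition of $\Omega^\infty S^\infty A$. In Lecture Notes in Math. 658. Springer. 1978.

[15] N. J. Kalton. A remark on quasi-isometries. Proc. Amer. Math. Soc. 131. 2003.

[16] H. Karcher. Riemannian center of mass and mollifier smoothing. Comm. Pure Appl. Math. 30. 1977.

[17] J. Latschev. Vietoris–Rips complexes of metric spaces near a closed Riemannian manifold. Arch. Math. 77. 2001.

[18] L. G. Lewis, J. P. May, M. Steinberger. Equivariant Stable Homotopy Theory. Lecture Notes in Math. 1213. Springer. 1986.

[19] S. Majhi. Demystifying Latschev's theorem: Manifold reconstruction from noisy data. arXiv:2305.17288.

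[20] E. Matoušková. Almost isometries of balls. J. Funct. Anal. 190. 2002.

[21] H. Miller. Stable splittings of Stiefel manifolds. Topology 24. 1985.

[22] M. Nakaoka. Decomposition theorem for homology groups of symmetric groups. Ann. of Math. 71. 1960.

[23] P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. Discrete Comput. Geom. 39. 2008.

[24] E. Ruh. Curvature and differentiable structure on spheres. Comment. Math. Helv. 46. 1971.

[25] G. Segal. Operations in stable homotopy theory. In New Developments in Topology. Cambridge University Press. 1974.

[26] Y. Shikata. On a distance function on the set of differentiable structures. Osaka J. Math. 3. 1966.

[27] S. Smale. On the structure of manifolds. Amer. J. Math. 84. 1962.

[28] M. Sugimoto, K. Shiohama, H. Karcher. On the differentiable pinching problem. Math. Ann. 195. 1971.

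[29] C. T. C. Wall. Surgery on Compact Manifolds. Second edition. American Mathematical Society. 1999.
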